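\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eDT}{\epsilon_{\mathrm{DT}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\TPP}{TPP}
\DeclareMathOperator{\FDP}{FDP}
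\allowdisplaybreaks

\begin{document}

\title{False Discoveries Need Not Occur Early\\ on the Inverse Scale Space Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an i.i.d.\ Gaussian design with sample size and sparsity proportional to the dimension, Su, Bogdan and Cand\`es proved that the false discovery proportion of the Lasso is bounded away from zero at every positive power, whatever the effect sizes. The inverse scale space (ISS) differential inclusion is built on the same $\ell_1$ subdifferential as the Lasso. We prove that it obeys no such bound below the Donoho--Tanner threshold. Suppose that the effect sizes are spread over many scales, in the sense that every interval $[a,2a]$ has sufficiently small probability. Then, with probability tending to one, ISS at time $t$ recovers the signed support of the coefficients of size at least $1/t$, up to an arbitrarily small fraction of the coordinates. This holds simultaneously for all $t$ such that $1/t$ is well above the noise level and the density of these coefficients stays a fixed distance below the Donoho--Tanner threshold. Above the threshold, such signed recovery is impossible for ISS. The positive result extends to correlated Gaussian designs with well-conditioned covariance and random signs, under a robust null space property and with no irrepresentable condition. It also extends to sufficiently fine discretizations by the linearized Bregman iteration. The proof gives no practical bound on the spread required.
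\end{abstract}

\section{Introduction}
\label{sec: intro}

Much of the interest in composite optimization comes from the linear inverse problem with a sparse solution. One observes
\[
b=Ax^\star+z,
\]
where $A\in\mr^{n\times d}$ is known and $z$ is noise, and wants to identify the nonzero entries of $x^\star$. The standard tool is the Lasso~\citep{tibshirani1996},
\begin{equation}
\label{eqn: lasso}
\min_{x\in\mr^d}\ \frac12\norm{Ax-b}^2+\lambda\norm{x}_1,
\end{equation}
which is commonly solved by ISTA or FISTA~\citep{beck2009}. \citet{li2022} estimate how fast these two algorithms reduce the proximal subgradient norm. They close by proposing two further directions: the statistical theory around the Lasso, including its false discoveries, and the differential inclusion for sparse recovery of~\citet{osher2016}. This paper answers a question that joins the two.

\paragraph{False discoveries} For an estimate $x$, the true positive proportion $\TPP$ is the fraction of the support of $x^\star$ that lies in the support of $x$. The false discovery proportion $\FDP$ is the fraction of the support of $x$ that lies outside the support of $x^\star$. Let $A$ have i.i.d.\ $N(0,1/n)$ entries, let $n/d\to\delta$, and let the entries of $x^\star$ be i.i.d.\ from a prior with finite second moment that is nonzero with probability $\epsilon\in(0,1)$. \citet{su2017} found a function $q^\star=q^\star(\,\cdot\,;\delta,\epsilon)$, positive at every positive power, such that for all $\lambda_0,\eta>0$ the Lasso satisfies
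\begin{equation}
\label{eqn: sbc}
\FDP(\lambda)\ge q^\star(\TPP(\lambda))-\eta\qquad\text{for all }\lambda\ge\lambda_0
\end{equation}
with probability tending to one. No choice of effect sizes escapes this bound, even in the absence of noise.

\paragraph{The differential inclusion} The inverse scale space (ISS) path is the solution of
\begin{equation}
\label{eqn: iss}
\dot\rho(t)=A^T\big(b-Ax(t)\big),\qquad \rho(t)\in\partial\norm{x(t)}_1,\qquad \rho(0)=0.
\end{equation}
Replacing $\dot\rho(t)$ by $\rho(t)/t$ gives the optimality condition of~\eqref{eqn: lasso} with $\lambda=1/t$. The usual discretization of~\eqref{eqn: iss} is the linearized Bregman iteration
\begin{equation}
\label{eqn: lbi}
\left\{\begin{aligned}
&x_k=\kappa\,\shrink(A^Tq_k),\\
&q_{k+1}=q_k+s(b-Ax_k),
\end{aligned}\right.
\end{equation}
with $q_0=0$ and $\shrink(\rho)_i=\sgn(\rho_i)(|\rho_i|-1)_+$. One step costs the same as one step of ISTA.

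\citet{osher2016} show that ISS removes the bias of the Lasso, and that it selects the right variables under an irrepresentable condition of the kind that the Lasso needs. For a Gaussian design with linear sparsity, that condition fails. Does ISS then face a trade-off like~\eqref{eqn: sbc}, or can it select better than any Lasso estimate? We prove that it can select better.

\subsection{Key observation}
\label{subsec: key-observation}

Both paths can be described in the polytope
\[
\Q=\{q\in\mr^n:\ |(A^Tq)_i|\le1\text{ for all }i\}.
\]
The dual Lasso path is the projection of $tb$ onto $\Q$. The dual ISS path is the subgradient flow of the composite function $\Phi(q)=-\inner{b,q}+\iota_\Q(q)$, where $\iota_\Q$ is the indicator function. In both cases, variable $i$ can be selected only while the $i$th constraint is active. So we have to show that few constraints of null variables are active at any one time. In outline, two facts combine to give this.

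\begin{itemize}
\item[(i)] Along the flow, an active constraint can only push inward. Its contribution to the displacement of $q$ during a time window is proportional to $\int x_i(t)\,dt$, and so has a prescribed sign. For the Lasso, the corresponding quantity is an increment of $t\,x_i(t)$, which can have either sign.

\item[(ii)] If the effect sizes are spread over many scales, new variables keep entering the model, and they move $q$ in directions that the past does not predict. To keep a large set of constraints active during such a move, their contributions must solve a Gaussian linear system. A positive fraction of the entries of the solution have the wrong sign.
\end{itemize}

Hence every such window releases a positive fraction of the nearly active constraints. A pigeonhole argument over nested windows then shows that few are active at the end.

\subsection{Overview of contributions}
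\label{subsec: overview}

All results concern Gaussian designs with $n/d\to\delta$, a fixed prior and a fixed noise level $\sigma$.

\paragraph{Variable selection along the ISS path}
Let $\eta>0$. Suppose that every interval $[a,2a]$ of effect sizes has probability at most $h$ and that $\sigma T\le h$, where $h$ is sufficiently small. Suppose also that the coefficients of size at least $1/T$ satisfy a robust null space property. Theorem~\ref{thm: main} shows that, simultaneously for all $t\le T$,
\[
\sgn x_i(t)=\sgn(x_i^\star)\,\mathbf 1\{|x_i^\star|\ge1/t\}\qquad\text{for all but $\eta d$ indices $i$.}
\]
The design may be correlated, provided that its covariance is well conditioned and the prior is symmetric. Theorem~\ref{thm: lbi} gives the same conclusion for~\eqref{eqn: lbi} with large $\kappa$ and small $s$, both independent of the dimension.

\paragraph{No trade-off below the Donoho--Tanner threshold}
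For the i.i.d.\ design, the null space property holds up to the Donoho--Tanner sparsity $\eDT(\delta)$. With effect sizes that are log-uniform over a wide enough range, ISS therefore reaches any power below $\min\{1,\eDT(\delta)/\epsilon\}$, with $\FDP\le\eta$ whenever $\TPP\ge\eta$ along the way (Corollary~\ref{coro: tradeoff}). On the same data, the Lasso obeys~\eqref{eqn: sbc}. For signed recovery, the threshold is sharp (Proposition~\ref{prop: converse}).

\paragraph{Weak effects remove earlier false discoveries}
The strong effects need not be spread. For the i.i.d.\ design without noise and with $\epsilon<\eDT(\delta)$, every prior is arbitrarily close in total variation to one for which ISS comes arbitrarily close to $(\TPP,\FDP)=(1,0)$ (Corollary~\ref{coro: dense}).

\subsection{Notations and organization}
\label{subsec: notations}

The rows of $A$ are i.i.d.\ $N(0,\Sigma/n)$, where $K^{-1}I\preceq\Sigma\preceq KI$ and $n/d\to\delta\in(0,\infty)$. The entries of $x^\star$ are i.i.d.\ from a prior $\Pi$ with finite second moment, and $z\sim N(0,\sigma^2I)$ with $\sigma\ge0$. These three objects are independent, and $K,\Pi,\sigma$ do not depend on $d$.

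We normalize by $d$ in every space:
\[
\inner{u,v}=\frac1d\sum_iu_iv_i,\qquad \norm{v}^2=\inner{v,v},\qquad \norm{v}_1=\frac1d\sum_i|v_i|,\qquad \#S=\frac{\operatorname{card}S}{d}.
\]
This changes neither the operator norms nor the paths above. The restriction $v_S$ is extended by zero when convenient, and $A_S$ consists of the columns in $S$. We write $a_\pm=\max\{\pm a,0\}$. Put $\xi_i=\sgn(x_i^\star)$ and
\[
S(t)=\{i:|x_i^\star|\ge1/t\},\qquad m(t)=\Prob(|x_1^\star|\ge1/t),\qquad e(t)=b-Ax^\star_{S(t)},
\]
with $S(0)=\emptyset$ and $m(0)=0$. The selection error of $x$ at time $t$ is
\[
\Err(x,t)=\#\big\{i:\ \sgn x_i\ne\xi_i\mathbf 1\{i\in S(t)\}\big\}.
\]

We use two conditions. For fixed $0\le T_0<T<\infty$ and $h\in(0,1)$, the \emph{spread condition} is
\begin{equation}
\label{eqn: spread}
\sigma T\le h,\qquad\Prob(a\le|x_1^\star|\le2a)\le h\quad\text{for all }0<a<1/T_0,
\end{equation}
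where $1/0=\infty$. Next, let $N_S(v)=\inner{\xi_S,v}+\norm{v_{S^c}}_1$, the directional derivative of the $\ell_1$-norm at $x_S^\star$. The \emph{robust null space property} is the event that
\begin{equation}
\label{eqn: nsp}
\norm{v}\le K\big(\norm{Av}+N_S(v)_+\big)\quad\text{for all }v\in\mr^d
\end{equation}
holds with $S=S(T)$. It then holds for every $S\subset S(T)$, because shrinking $S$ can only increase $N_S$. Unless stated otherwise, $C$ denotes constants that depend only on $\delta$ and $K$.

Section~\ref{sec: related} reviews earlier work. Section~\ref{sec: key-inequality} contains the deterministic estimates, and Section~\ref{sec: release} shows that few constraints are nearly active. The selection results for ISS and for the linearized Bregman iteration are proved in Sections~\ref{sec: iss} and~\ref{sec: lbi}. Section~\ref{sec: discussion} discusses what remains open.

\section{Related works}
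\label{sec: related}

Inverse scale space flows were developed for imaging~\citep{burger2006} and later applied to compressed sensing~\citep{burger2013}. For the iteration~\eqref{eqn: lbi} and its interpretation as dual gradient descent, see~\citet{yin2008} and~\citet{yin2010}. The closest statistical result is that of~\citet{osher2016}, who prove sign consistency under restricted eigenvalue and irrepresentable conditions. \citet{huang2020} weaken the latter condition for structural sparsity by changing the dynamics. The ISS path also describes the training of diagonal linear networks from a vanishing initialization~\citep{pesme2023,berthier2026}. We know of no earlier result showing that~\eqref{eqn: iss} escapes the bound~\eqref{eqn: sbc}.

For the Lasso, the irrepresentable condition is essentially necessary for sign consistency~\citep{zhao2006}, and exact recovery fails for Gaussian designs with linear sparsity~\citep{wainwright2009}. The bound~\eqref{eqn: sbc} quantifies this failure. \citet{wang2022} show that the Lasso attains the curve $q^\star$ when the effect sizes are maximally heterogeneous, and our spread condition is modelled on their priors. Thus the separation below occurs in the regime that is most favorable to the Lasso. The trade-off for SLOPE is studied by~\citet{bu2023}. It is known that a second stage, which thresholds the Lasso estimate, can beat~\eqref{eqn: sbc}~\citep{wang2020,weinstein2023}. Our results concern the support of the path itself, with no second stage.

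The proof uses the subgradient norm estimate of~\citet{brezis1973}, which is the continuous-time counterpart of the ISTA estimate in~\citet{li2022}. It also uses the Gaussian conditioning technique of~\citet{bolthausen2014} and~\citet{bayati2011}. The threshold of~\citet{donoho2009} enters through the results of~\citet{gordon1988} and~\citet{amelunxen2014}. Standard concentration bounds for Gaussian matrices and for the sphere can be found in~\citet{vershynin2018}.

\section{A pivotal inequality for the differential inclusion}
\label{sec: key-inequality}

The normal cone of $\Q$ at $q$ is $\{Ax: A^Tq\in\partial\norm{x}_1\}$. Hence $q(t)=\int_0^t(b-Ax)$ turns~\eqref{eqn: iss} into
\[
\dot q\in-\partial\Phi(q),\qquad q(0)=0,\qquad\rho=A^Tq.
\]
By~\citet[Theorems 3.1 and 3.2]{brezis1973}, this flow has a unique solution. The solution is Lipschitz, its right derivative $\dot q(t)$ exists and satisfies the inclusion for every $t$, and
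\begin{equation}
\label{eqn: brezis}
\norm{\dot q(t)}\le\norm{g}+\frac{\norm{\bar q}}{t}\qquad\text{whenever }g\in\partial\Phi(\bar q).
\end{equation}
For the same pairs $(\bar q,g)$, monotonicity of $\partial\Phi$ gives
\begin{equation}
\label{eqn: fejer}
\norm{q(t)-\bar q}\le\norm{q(t_0)-\bar q}+(t-t_0)\norm{g},\qquad t\ge t_0.
\end{equation}
By an ISS path we mean any measurable $x(\cdot)$ with $Ax(t)=b-\dot q(t)$ and $\rho(t)\in\partial\norm{x(t)}_1$ for all $t$. The results hold for every such choice.

Assume~\eqref{eqn: spread}. Let $\G$ be the event that~\eqref{eqn: nsp} holds together with
\[
\norm{A}\le2\sqrt K(1+\delta^{-1/2}),\quad\norm{z}\le2\sigma\sqrt\delta,\quad\norm{x^\star}^2\le1+\mathbb E(x_1^\star)^2,\quad\sup_t|\#S(t)-m(t)|\le h.
\]
These four bounds hold with probability tending to one, the last by the Glivenko--Cantelli theorem. The rest of this section is deterministic and takes place on $\G$.

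We always have $t\norm{x^\star_{S(t)^c}}\le1$. For $t>T_0$, a dyadic decomposition improves this to $t^2\norm{x^\star_{S(t)^c}}^2\le\sum_{j\ge0}4^{-j}\cdot3h=4h$. Therefore, with $C_0=C_0(\delta,K)$,
\begin{equation}
\label{eqn: tail}
t\norm{e(t)}\le C_0\quad(0<t\le T),\qquad\qquad t\norm{e(t)}\le C_0\sqrt h\quad(T_0<t\le T).
\end{equation}
For $S\subset S(T)$, consider the face $F_S=\{q\in\Q:A_S^Tq=\xi_S\}$. Note that $-e(t)\in\partial\Phi(\bar q)$ for every $\bar q\in F_{S(t)}$.

\begin{lemma}
\label{lem: face}
For $S\subset S(T)$, the face $F_S$ is nonempty, and every $q\in\Q$ satisfies
\[
\dist(q,F_S)\le K(1+\norm{q})\,\norm{(A^Tq-\xi)_S}.
\]
\end{lemma}

\begin{proof}
Call the right-hand side $R$. If the claim fails, then the image under $A^T$ of the closed ball of radius $R$ around $q$ misses the compact convex set $\partial\norm{x_S^\star}_1$, whose support function is $N_S$. By separation, some $v$ satisfies
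\[
\inner{q,Av}-R\norm{Av}>N_S(v).
\]
In particular $N_S(v)\le\norm{q}\norm{Av}$, so~\eqref{eqn: nsp} gives $\norm{v}\le K(1+\norm{q})\norm{Av}$. Since $q\in\Q$,
\[
R\norm{Av}<\inner{A^Tq,v}-N_S(v)\le\inner{(A^Tq-\xi)_S,v}\le R\norm{Av},
\]
which is a contradiction.
\end{proof}

Taking $q=0$, we fix a point $\bar q\in F_{S(T)}$ with $\norm{\bar q}\le K$. The subgradient norm estimate~\eqref{eqn: brezis} now controls the strong variables.

\begin{lemma}
\label{lem: apriori}
For $0<t'\le t\le T$,
\begin{equation}
\label{eqn: apriori}
\norm{q(t)}\le C,\qquad\norm{x(t)-x^\star}\le\frac Ct,\qquad\norm{(\rho(t)-\xi)_{S(t')}}_1\le\frac{Ct'}{t}.
\end{equation}
Moreover, $\norm{x(t)}\le C(\norm{x^\star}+\sigma)$.
\end{lemma}

\begin{proof}
Use $g=-e(t)$ in~\eqref{eqn: brezis} and~\eqref{eqn: fejer}. With~\eqref{eqn: tail}, this gives $\norm{\dot q(t)}\le C/t$ and $\norm{q(t)}\le C$. For any $S\subset S(T)$, convexity and $\rho(t)\in\partial\norm{x(t)}_1$ give
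\begin{equation}
\label{eqn: pointwise}
N_S(x(t)-x_S^\star)\le\norm{x(t)}_1-\norm{x_S^\star}_1\le\inner{\rho(t),x(t)-x_S^\star}.
\end{equation}
Take $S=S(t)$ and $v=x(t)-x_S^\star$, so that $Av=e(t)-\dot q(t)$. Then $N_S(v)\le C\norm{Av}$, and~\eqref{eqn: nsp} yields $\norm{v}\le C\norm{Av}\le C/t$. This proves the second bound. The bound on $\norm{x(t)}$ follows from $\norm v\le C\norm{Av}$ as well, since~\eqref{eqn: brezis} at the point $0$ gives $\norm{\dot q(t)}\le\norm b$. Finally, $\inner{A^T\bar q-\rho(t),x(t)}\le0$, so
\[
\frac1d\sum_{i\in S}|x_i^\star|\big(1-\xi_i\rho_i(t)\big)=\inner{A^T\bar q-\rho(t),x_S^\star}\le\inner{q(t)-\bar q,Av}\le\frac Ct.
\]
The summands are nonnegative and $|x_i^\star|\ge1/t'$ on $S(t')$, which gives the third bound.
\end{proof}

The next lemma is the precise form of observation~(i). It describes a window during which a fraction $O(W)$ of the variables enters.

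\begin{lemma}
\label{lem: window}
Let $W\in(0,1)$, $0\le t_0<t_1\le T$, $S=S(t_1)$ and $O=S(Wt_0)$. Suppose that $\#(S\setminus O)\le4W$ and $t_1\norm{e(t_1)}\le W$. Then $v=\int_{t_0}^{t_1}(x(t)-x_S^\star)\,dt$ satisfies
\begin{equation}
\label{eqn: window}
\norm{q(t_1)-q(t_0)}\le C\sqrt W,\qquad\norm{q(t_0)-q(t_1)-Av}\le W,\qquad\norm{v}\le C\sqrt W,
\end{equation}
and
\begin{equation}
\label{eqn: pivotal}
\frac1d\sum_{i\notin S}\big(|v_i|-\rho_i(t_0)v_i\big)\le CW.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eqn: apriori},
\begin{equation}
\label{eqn: misfit}
\norm{(\rho(t_0)-\xi)_S}^2\le4\,\#(S\setminus O)+2\norm{(\rho(t_0)-\xi)_O}_1\le CW.
\end{equation}
Lemma~\ref{lem: face} provides a point of $F_S$ within $C\sqrt W$ of $q(t_0)$. Applying~\eqref{eqn: fejer} at that point with $g=-e(t_1)$, we get $\norm{q(t)-q(t_0)}\le C\sqrt W$ on $[t_0,t_1]$. The second bound in~\eqref{eqn: window} follows by integrating $A(x(t)-x_S^\star)=e(t_1)-\dot q(t)$.

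Next, subtract $\inner{\rho(t_0),x(t)-x_S^\star}$ from both ends of~\eqref{eqn: pointwise} and integrate. Since $N_S$ is sublinear,
\[
N_S(v)-\inner{\rho(t_0),v}\le\int_{t_0}^{t_1}\inner{q(t)-q(t_0),e(t_1)-\dot q(t)}\,dt\le CW^{3/2}-\frac12\norm{q(t_1)-q(t_0)}^2.
\]
As $\inner{\rho(t_0),v}\le C\norm{Av}\le C\sqrt W$, property~\eqref{eqn: nsp} gives $\norm v\le C\sqrt W$. The left-hand side of the last display equals the sum in~\eqref{eqn: pivotal} plus $\inner{(\xi-\rho(t_0))_S,v}$. The latter term is at least $-CW$ by~\eqref{eqn: misfit}, which proves~\eqref{eqn: pivotal}.
\end{proof}

The spread condition supplies such windows. Covering by dyadic intervals gives $m(t)-m(t')\le h(1+\log_2(t/t'))$ for $t>t'\ge T_0$ with $t'>0$. We say that $h$ is \emph{small for $W$} if
\[
h\big(1+3\log_2(1/W)\big)\le W/8\qquad\text{and}\qquad C_0\sqrt h\le W.
\]
In that case,
\begin{equation}
\label{eqn: buffer}
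m(t)\ge m(T_0)+W\quad\Longrightarrow\quad W^2t>T_0\ \text{ and }\ m(t/W)-m(W^2t)\le W/8.
\end{equation}
Hence, if $h$ is small for $W$, Lemma~\ref{lem: window} applies whenever $m(t_1)-m(t_0)\le2W$ and either $m(t_0)\ge m(T_0)+W$ or $t_0=T_0=0$.

We conclude with a discretization estimate that is free of the dimension.

\begin{lemma}
\label{lem: discrete}
Let $\tau>0$. Run~\eqref{eqn: lbi} with data $\tilde b$, where $\tilde b=b$ or $\tilde b=Ax_S^\star$ for some $S$. If $\kappa$ is large enough and then $s$ is small enough, independently of $d$, then
\[
\norm{q_k-q(ks)}\le2ks\norm{b-\tilde b}+\tau\qquad\text{for }ks\le T.
\]
\end{lemma}

\begin{proof}
Let $M$ bound $\norm{\tilde b}$ and $\sup_{t\le T}\norm{x(t)}$ independently of $d$. Let $p$ solve $\dot p=\tilde b-Ay$ with $y=\kappa\shrink(A^Tp)$ and $p(0)=0$. Since $A^Tp-y/\kappa\in\partial\norm y_1$, monotonicity gives
\[
\frac12\frac{d}{dt}\norm{q-p}^2\le\inner{q-p,b-\tilde b}+\frac1\kappa\inner{y,x-y}\le\norm{q-p}\norm{b-\tilde b}+\frac{M^2}{4\kappa}.
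\]
Thus $\norm{q(t)-p(t)}\le2t\norm{b-\tilde b}+M\sqrt{T/(2\kappa)}$. The iteration is Euler's method for $p$. The vector field has Lipschitz constant at most $\kappa\norm A^2$ and norm at most $M$ at the origin. So the Euler error on $[0,T]$ tends to zero with $s$, uniformly in $d$.
\end{proof}

\section{Release of the active constraints}
\label{sec: release}

In this section we show that, at a fixed time, few constraints outside $S(t)$ are even close to being active.

\begin{proposition}
\label{prop: release}
For every $\eta\in(0,1)$ there are $r,h_0>0$, depending only on $\delta,K,\eta$, with the following property. If $\Pi$ is symmetric and~\eqref{eqn: spread} holds with $h\le h_0$, then every fixed $t_1\le T$ with $m(t_1)\ge m(T_0)+\eta$ satisfies
\[
\Prob\Big(\G\ \text{ and }\ \#\{i\notin S(t_1):|\rho_i(t_1)|\ge1-r\}>\eta\Big)\longrightarrow0.
\]
\end{proposition}

\subsection{A Gaussian system with sign constraints}

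We first prove the precise form of observation~(ii).

\begin{lemma}
\label{lem: static}
For $c,L>0$ there is $\gamma=\gamma(\delta,K,c,L)>0$ such that the following holds for all large $d$. Fix index sets $Z\subset\Gamma$ with $\#Z\ge c$, signs $\zeta\in\{\pm1\}^Z$, and vectors $w^\circ\in\mr^n$, $a\in\mr^\Gamma$, $u^\circ\in\mr^d$ of norm at most $L$. With probability at least $1-e^{-2\gamma d}$, no pair $(u,w)$ with $\norm u\le L$ and $c\le\norm w\le L$ satisfies
\begin{equation}
\label{eqn: static}
\begin{aligned}
&\norm{w-Au-w^\circ}\le\gamma,&\qquad&\norm{A_\Gamma^Tw-a}\le\gamma,\\
&\norm{(u-u^\circ)_{\Gamma^c}}\le\gamma,&&\frac1d\sum_{i\in Z}\big(\zeta_i(u_i-u_i^\circ)\big)_-\le\gamma.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\delta,K,c,L$, but not on $\gamma$. Call an event \emph{likely} if it fails with probability at most $e^{-c'd}$ for such a constant $c'>0$. It suffices to show that, for small $\gamma$, the absence of a solution is likely. We work on the likely event $\norm A\le C$ and proceed in four steps.

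\begin{itemize}
\item[\textbf{(1)}] \emph{We remove the columns outside $\Gamma$.} Gaussian regression gives $A_{\Gamma^c}u^\circ_{\Gamma^c}=A_\Gamma f+g$, where $f=\Sigma_{\Gamma\Gamma}^{-1}\Sigma_{\Gamma\Gamma^c}u^\circ_{\Gamma^c}$ is deterministic and $g$ is independent of $A_\Gamma$. We have $\norm f\le C$, and $\norm g\le C$ is likely. Condition on such a $g$, add it to $w^\circ$, and add $f$ to both $u_\Gamma$ and $u_\Gamma^\circ$. The unknown $u$ now lies in $\mr^\Gamma$, all norms are at most $C$, and the first inequality of~\eqref{eqn: static} becomes
\[
\norm{w-A_\Gamma u-w^\circ}\le C\gamma.
\]
The second and fourth inequalities are unchanged. Let $k=\operatorname{card}\Gamma\ge cd$, and let $\omega\in(0,1/2)$ be a constant to be fixed in the next step.

\item[\textbf{(2)}] \emph{The case $k>(1-\omega)n$.} Let $\Gamma'$ consist of the $k'=\lfloor(1-\omega)n\rfloor$ indices with the largest $|a_i|$, so that $\norm a\le C\norm{a_{\Gamma'}}$. Let $P$ be the orthogonal projection onto the range of $A_{\Gamma'}$, and put
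\[
y=A_{\Gamma'}(A_{\Gamma'}^TA_{\Gamma'})^{-1}a_{\Gamma'}.
\]
It is likely that the least singular value of $A_{\Gamma'}$ is at least $\omega/C$. Any solution then has $\norm{Pw-y}\le C\gamma/\omega$, and so $\norm y\le C$ if $\gamma\le\omega$.

By the Wishart identity~\citep[Theorem 3.2.12]{muirhead1982}, $\norm y^2$ has the law of $n\inner{a_{\Gamma'},\Sigma_{\Gamma'\Gamma'}^{-1}a_{\Gamma'}}/\chi^2_{n-k'+1}$. Also, the direction of $y$ and the range of $P$ are each uniformly distributed. So the following bounds are likely:
\[
\norm a\le C\sqrt\omega\,\norm y,\qquad|\inner{y,w^\circ}|\le\sqrt\omega\,\norm y\norm{w^\circ},\qquad\norm{(I-P)w^\circ}\le2\sqrt\omega\,\norm{w^\circ}.
\]
A solution would then satisfy
\[
c^2\le\norm w^2\le\inner{a,u}+\inner{Pw,w^\circ}+\inner{w,(I-P)w^\circ}+C\gamma\le C\sqrt\omega+C\gamma/\omega,
\]
with $C$ independent of $\omega$. Fix $\omega$ with $C\sqrt\omega\le c^2/2$. For small $\gamma$ there is then no solution.

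\item[\textbf{(3)}] \emph{The case $k\le(1-\omega)n$: the solution has a large random part.} It is likely that the least singular value of $A_\Gamma$ is bounded below. Any solution is then within $C\gamma$ of the unique solution $(\hat u,\hat w)$ of
\[
\hat w=A_\Gamma\hat u+w^\circ,\qquad A_\Gamma^T\hat w=a.
\]
Write $A_\Gamma=GH$, where $H=\Sigma_{\Gamma\Gamma}^{1/2}$ and $G$ has i.i.d.\ $N(0,1/n)$ entries. Fix a line $\ell\subset\mr^\Gamma$ through the origin that contains $H^{-1}a$, and let $P_\perp$ be the projection onto $\ell^\perp$. Split $H\hat u=y_0+y_1$ with $y_0\in\ell$ and $y_1\in\ell^\perp$.

Given the restriction of $G$ to $\ell$, the space $G\ell+\mr w^\circ$ is fixed and has dimension at most two. On it, $P_\perp G^T$ acts as an independent Gaussian matrix with $k-1$ rows, whose least singular value is likely to be bounded below. Since
\[
0=P_\perp G^T\hat w=P_\perp G^T(Gy_0+w^\circ)+P_\perp G^TGy_1,
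\]
we get $\norm{Gy_0+w^\circ}\le C\norm{y_1}$, and hence $\norm{\hat w}\le C\norm{y_1}$. So, on a likely event and for small $\gamma$, the existence of a solution implies
\begin{equation}
\label{eqn: sphere}
\norm{y_0}\le C,\qquad c_1\le\norm{y_1}\le C,\qquad\Psi:=\frac1d\sum_{i\in Z}\big(\zeta_i(\hat u_i-u_i^\circ)\big)_-\le C\gamma,
\end{equation}
with a constant $c_1>0$.

\item[\textbf{(4)}] \emph{The random part violates the signs.} If $R$ is an orthogonal map fixing $\ell$ pointwise, replacing $G$ by $GR$ replaces $H\hat u$ by $R^TH\hat u$. Hence, given $y_0$ and $\norm{y_1}$, the vector $y_1$ is uniform on a sphere in $\ell^\perp$. Condition on values that satisfy the first two bounds in~\eqref{eqn: sphere}. Then $\hat u-u^\circ=\mu+H^{-1}y_1$, with $\mu$ fixed and $\norm\mu\le C$.

For at least half of the indices in $Z$, we have $|\mu_i|\le C$. The rows of $H^{-1}$ have squared Euclidean length at least $1/K$, and the squared lengths of their projections onto $\ell$ sum to at most $K$. So all but $2K^2$ of the rows keep squared length at least $1/(2K)$ after projection onto $\ell^\perp$. For these rows, $(H^{-1}y_1)_i$ has the law of $\lambda_i\sqrt{k-1}\,U$, where $\lambda_i\ge c_1/\sqrt{2K}$ and $U$ is a coordinate of a uniform unit vector in $\mr^{k-1}$.

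Since $\sqrt{k-1}\,U$ tends in law to $N(0,1)$, each index with both properties satisfies $\zeta_i(\hat u_i-u_i^\circ)\le-1$ with probability bounded below. Thus the conditional mean of $\Psi$ is at least a constant $c_2>0$. Moreover, $\Psi$ is a $\sqrt K$-Lipschitz function of $y_1$. By concentration on the sphere, $\Psi\ge c_2/2$ is likely. This contradicts~\eqref{eqn: sphere} for small $\gamma$.\qedhere
\end{itemize}
\end{proof}

We will apply the lemma with a union bound over the set
\[
\K_\theta=\{v\in\mr^d:\norm v\le C,\ \norm v_1\le C\theta\}.
\]
A vector in $\K_\theta$ has at most $C\sqrt\theta\,d$ entries larger than $\sqrt\theta$ in absolute value, and its other entries have norm at most $C\theta^{3/4}$. Choose the positions of the large entries, and then a volumetric net on them. For small $\theta$ and large $d$, this shows that
\begin{equation}
\label{eqn: net}
\K_\theta\text{ has a }C\sqrt\theta\text{-net with at most }\exp\big(C\sqrt\theta\log(1/\theta)\,d\big)\text{ points.}
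\end{equation}

\subsection{The argument over nested windows}

\begin{proof}[Proof of Proposition~\ref{prop: release}]
Let $\theta>0$ be small in terms of $\delta,K,\eta$; it is fixed in the last step. Put
\[
J=\lceil\theta^{-2}\rceil,\qquad W_j=\theta^{6j}\quad(1\le j\le J),\qquad r=\theta\sqrt{W_J},
\]
and take $h_0$ small for every $W_j$. The constants $C$ below do not depend on $\theta$. The proof has five steps.

\begin{itemize}
\item[\textbf{(1)}] \emph{Choice of a window.} Write $\rho^1=\rho(t_1)$. The $J$ sets
\[
D_j=\big\{i:\ \theta\sqrt{W_j}<1-|\rho_i^1|\le2\sqrt{W_j}/\theta\big\}
\]
are disjoint, so one of them has $\#D_j\le\theta^2$. It therefore suffices to fix $j$ and show that the event
\[
\mathcal B=\G\cap\{\#D_j\le\theta^2\}\cap\big\{\#\{i\notin S(t_1):|\rho^1_i|\ge1-r\}>\eta\big\}
\]
has probability tending to zero.

Write $W=W_j\le\eta/3$. The function $m$ is right-continuous, and its jumps after $T_0$ are at most $h$. So there is a deterministic $t_0$ with $W\le m(t_1)-m(t_0)\le2W$. Put $\rho^0=\rho(t_0)$ and
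\[
S=S(t_1),\qquad O=S(Wt_0),\qquad B=S(W^2t_1)\setminus S(t_0/W).
\]
The variables in $O$ enter well before the window, and those in $B$ enter well inside it. On $\G$, Lemma~\ref{lem: window} applies, and~\eqref{eqn: buffer} gives $W/2\le\#B\le4W$ and $t_0/W<t_1$.

\item[\textbf{(2)}] \emph{The past uses boundedly many products with $A$.} Let $\tilde b=Ax^\star_{S(t_0/W)}$. By~\eqref{eqn: tail}, $t_0\norm{b-\tilde b}\le W^2$ on $\G$. By Lemma~\ref{lem: discrete}, a number of steps of~\eqref{eqn: lbi} that does not depend on $d$, run with data $\tilde b$, produces $\tilde q$ and $\tilde\rho=A^T\tilde q$ with
\begin{equation}
\label{eqn: past}
\norm{\tilde q-q(t_0)}\le W,\qquad\norm{\tilde\rho-\rho^0}\le CW\qquad\text{on }\G.
\end{equation}
Let $\U\subset\mr^d$ and $\V\subset\mr^n$ be the spans of the vectors multiplied by $A$ and by $A^T$ in computing $\tilde b$, $\tilde q$ and $\tilde\rho$. Their dimensions are bounded in $d$, and $\tilde q\in\V$. Let $\mathcal F$ be generated by all magnitudes $|x_i^\star|$, the signs outside $B$, and the results of these products. Given $\mathcal F$, the signs $\xi_B$ are independent and uniform.

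Define the $\mathcal F$-measurable objects
\[
Z=\{i\notin S:|\tilde\rho_i|\ge1-\sqrt W/\theta\},\qquad\zeta_i=\sgn\tilde\rho_i,\qquad\Gamma=O\cup Z,
\]
and let $\tilde a\in\mr^\Gamma$ equal $(\tilde\rho_i-\zeta_i)/\sqrt W$ on $Z$ and zero on $O$.

\item[\textbf{(3)}] \emph{The increments solve a system with sign constraints.} With $v$ from Lemma~\ref{lem: window}, put $u=v/\sqrt W$ and $w=(q(t_0)-q(t_1))/\sqrt W$. On $\mathcal B$ we have $\norm u,\norm w\le C$ and $\norm{w-Au}\le\sqrt W$. We claim that also
\begin{equation}
\label{eqn: system}
\#Z\ge\frac\eta2,\qquad A_\Gamma^Tw-\tilde a\in\K_\theta,\qquad u_{\Gamma^c}\in\K_\theta,\qquad\frac1d\sum_{i\in Z}(\zeta_iu_i)_-\le C\theta.
\end{equation}

Since $\norm{\tilde\rho-\rho^1}\le C\sqrt W$, the set $X=D_j\cup\{i:|\tilde\rho_i-\rho^1_i|>\sqrt W/(2\theta)\}$ has $\#X\le C\theta^2$. Every $i\notin S\cup X$ with $|\rho_i^1|\ge1-r$ lies in $Z$. This proves the first claim.

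For the second, split $\Gamma$ into three parts. On $O$, the vector $A^Tw=(\rho^0-\rho^1)/\sqrt W$ has norm at most $C$, and $\ell_1$-norm at most $C\sqrt W$ by~\eqref{eqn: apriori}. For $i\in Z\setminus X$, we have $1-\zeta_i\rho_i^1\le2\sqrt W/\theta<1$. As $i\notin D_j$, it follows that $|\zeta_i-\rho_i^1|\le\theta\sqrt W$. Therefore
\[
|(A^Tw)_i-\tilde a_i|\le\theta+|\tilde\rho_i-\rho_i^0|/\sqrt W,
\]
and this part has norm at most $C\theta$ by~\eqref{eqn: past}. On $Z\cap X$, we use $|\tilde a_i|\le1/\theta+|\tilde\rho_i-\rho_i^0|/\sqrt W$. Since $\#X\le C\theta^2$, this part of $A_\Gamma^Tw-\tilde a$ has norm at most $C$, and hence $\ell_1$-norm at most $C\theta$.

For the last two claims, note that the summands in~\eqref{eqn: pivotal} are nonnegative. With~\eqref{eqn: past}, this gives
\[
\frac1d\sum_{i\notin S}\big(|u_i|-\tilde\rho_iu_i\big)_+\le C\sqrt W.
\]
The summand is at least $|u_i|\sqrt W/\theta$ for $i\notin S\cup Z$, and at least $(\zeta_iu_i)_-$ for $i\in Z$. The rest of $\Gamma^c$ is $S\setminus O$, where $\norm{u_{S\setminus O}}_1\le2\sqrt W\norm u$. This proves~\eqref{eqn: system}.

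\item[\textbf{(4)}] \emph{The increment leaves the span of the past.} Split $w=w^\parallel+w^\perp$ with $w^\parallel\in\V$ and $w^\perp\perp\V$. On $\G$, \eqref{eqn: apriori} gives $\inner{\xi_B,\rho^1}\ge\#B-CW^2\ge W/3$. On the other hand,
\[
\rho^1=A^T\big(\tilde q-\sqrt Ww^\parallel\big)+(\rho^0-\tilde\rho)-\sqrt WA^Tw^\perp.
\]
The first term is bounded and lies in $A^T\V$, an $\mathcal F$-measurable space. The projection of $\xi_B$ onto this space has expected squared norm $O(1/d)$. Since $\norm{\xi_B}\le2\sqrt W$, we obtain
\[
W/3\le o_\Prob(1)+CW^{3/2}+CW\norm{w^\perp}.
\]
So, outside an event of vanishing probability, $\norm{w^\perp}\ge c_0$ on $\G$, where $c_0>0$ depends only on $\delta$ and $K$.

\item[\textbf{(5)}] \emph{Conditioning on the past.} Write $A=G\Sigma^{1/2}$. Let $P_1$ and $P_2$ be the orthogonal projections onto $\V^\perp$ and $(\Sigma^{1/2}\U)^\perp$. Given $\mathcal F$, the block $P_1GP_2$ has the law of $P_1G''P_2$, where $G''$ is an independent copy of $G$. This is the Gaussian conditioning lemma~\citep{bolthausen2014,bayati2011}. It follows by induction on the products, since each one reveals at most one row or column of the unexplored block, in a basis determined by the earlier ones. Hence
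\[
A'=\big(P_1GP_2+G''-P_1G''P_2\big)\Sigma^{1/2}
\]
has the law of $A$ and is independent of $\mathcal F$. We may assume $\norm{A'}\le C$.

Split $u=u^\parallel+u^\perp$ with $u^\parallel\in\U$ and $\Sigma^{1/2}u^\perp\perp\Sigma^{1/2}\U$. Both parts have norm at most $C$. By construction, $(A-A')u^\perp\in\V$ and $(A-A')^Tw^\perp\in\Sigma\U$. On $\mathcal B$, define
\begin{align*}
w^\circ&=Au^\parallel+(A-A')u^\perp-w^\parallel&&\in A\U+\V,\\
a&=(A'_\Gamma)^Tw^\perp&&\in\tilde a+(\K_\theta+\Sigma\U+A^T\V)_\Gamma,\\
u^\circ&=u_{\Gamma^c}-u^\parallel&&\in\K_\theta+\U.
\end{align*}
These three vectors, and their components in the finite-dimensional spaces, have norm at most $C$. We have $w^\perp-A'u^\perp-w^\circ=w-Au$ and $u^\perp-u^\circ=u_\Gamma$. So $(u^\perp,w^\perp)$ satisfies~\eqref{eqn: static} for the matrix $A'$, with tolerance $C\theta$.

Take $\gamma\le1$ from Lemma~\ref{lem: static} with $c=\min\{c_0,\eta/2\}$ and $L=C+1$. It does not depend on $\theta$. By~\eqref{eqn: net}, we can fix $\theta$ so small that $C\theta\le\gamma/2$ and that, for large $d$, the possible triples $(w^\circ,a,u^\circ)$ have an $\mathcal F$-measurable $\gamma/2$-net with at most $e^{\gamma d}$ points. The spaces of bounded dimension contribute only a constant factor to this count. Conditionally on $\mathcal F$, apply Lemma~\ref{lem: static} at every point of the net. This gives $\Prob(\mathcal B)\le e^{\gamma d}e^{-2\gamma d}+o(1)\to0$.\qedhere
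\end{itemize}
\end{proof}

\section{Variable selection of ISS}
\label{sec: iss}

We can now control the selection error uniformly in time.

\begin{theorem}
\label{thm: main}
For $\delta>0$, $K\ge1$ and $\eta\in(0,1)$ there is $h=h(\delta,K,\eta)>0$ with the following property. In the model of Section~\ref{subsec: notations}, suppose that $\Pi$ is symmetric or $\Sigma=I$, and that $0\le T_0<T$ satisfy the spread condition~\eqref{eqn: spread}. Let
\[
\mathcal I=(0,T]\quad\text{if }T_0=0,\qquad\mathcal I=\{t\le T:m(t)\ge m(T_0)+\eta\}\quad\text{if }T_0>0.
\]
Then, as $d\to\infty$,
\[
\Prob\Big(\text{\eqref{eqn: nsp} holds and }\ \sup_{t\in\mathcal I}\Err(x(t),t)>\eta\Big)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
If $\Sigma=I$, multiply each column of $A$ and the corresponding entry of $x^\star$ by an independent uniform sign. This symmetrizes $\Pi$ and preserves the law of $A$, the event~\eqref{eqn: nsp} and the errors. So we may assume that $\Pi$ is symmetric. It suffices to prove the bound $C\eta$, and then replace $\eta$ by $\eta/C$.

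Take $r$ and $h_0$ from Proposition~\ref{prop: release}, and put $W=\eta r^2$. Let $h\le h_0$ be small for $W$ and for $\eta$. Let $\mathcal I'=\{t\le T:m(t)\ge m(T_0)+\eta\}$. Pick one time $t_j$ from each of the finitely many nonempty sets $\{t\in\mathcal I':\lfloor m(t)/W\rfloor=j\}$. Outside an event of vanishing probability, \eqref{eqn: nsp} implies $\G$ and
\[
\#\{i\notin S(t_j):|\rho_i(t_j)|\ge1-r\}\le\eta\qquad\text{for all }j.
\]

Let $t\in\mathcal I'$, and let $t_j$ be the time picked from its set. Lemma~\ref{lem: window} gives $\norm{\rho(t)-\rho(t_j)}\le C\sqrt W$. If $x_i(t)\ne0$, then $|\rho_i(t)|=1$. By Chebyshev's inequality,
\begin{equation}
\label{eqn: false}
\#\{i\notin S(t):x_i(t)\ne0\}\le\eta+\frac{CW}{r^2}+\#\big(S(t_j)\setminus S(t)\big)\le C\eta.
\end{equation}
If $i\in S(Wt)$ and $\sgn x_i(t)\ne\xi_i$, then $|x_i(t)-x_i^\star|\ge1/(Wt)$. So~\eqref{eqn: apriori} and~\eqref{eqn: buffer} give
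\begin{equation}
\label{eqn: missed}
\#\{i\in S(t):\sgn x_i(t)\ne\xi_i\}\le CW^2+\#\big(S(t)\setminus S(Wt)\big)\le C\eta.
\end{equation}
Hence $\Err(x(t),t)\le C\eta$ on $\mathcal I'$.

It remains to treat $T_0=0$ and $m(t)<\eta$. Lemma~\ref{lem: window}, with $t_0=0$ and $\eta$ in place of $W$, gives $\#\{i:x_i(t)\ne0\}\le\norm{\rho(t)}^2\le C\eta$. Since $\#S(t)\le2\eta$, the same bound on the error follows.
\end{proof}

\subsection{The Donoho--Tanner threshold}

For a standard normal variable $g$, define
\[
\psi(\epsilon)=\inf_{\tau\ge0}\big\{\epsilon(1+\tau^2)+(1-\epsilon)\,\mathbb E(|g|-\tau)_+^2\big\}.
\]
This function increases continuously and strictly from $\psi(0)=0$ to $\psi(1)=1$. The Donoho--Tanner threshold is $\eDT(\delta)=\psi^{-1}(\min\{\delta,1\})$. For a fixed signed set $S$, the cone $\{v:N_S(v)\le0\}$ has statistical dimension $d\psi(\#S)+O(1)$, uniformly for $\#S$ bounded away from zero~\citep[Proposition 4.5]{amelunxen2014}.

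\begin{lemma}
\label{lem: nsp}
In each of the following cases, \eqref{eqn: nsp} holds with probability tending to one, after $K$ is enlarged by an amount that depends only on $\delta$, $K$ and $\epsilon_0$:
\begin{itemize}
\item[(i)] $\Sigma=I$ and $m(T)\le\epsilon_0<\eDT(\delta)$;
\item[(ii)] $\delta>1$;
\item[(iii)] $m(T)\le\epsilon_0$, where $\epsilon_0=\epsilon_0(\delta,K)>0$ is sufficiently small.
\end{itemize}
\end{lemma}

\begin{proof}
All statements below hold with probability tending to one.

(i) Fix $\epsilon_1\in(\epsilon_0,\eDT(\delta))$. Independently of $A$, enlarge $S(T)$ to a signed set $S$ with $\lfloor\epsilon_1d\rfloor$ elements. The squared Gaussian width of a cone is at most its statistical dimension. So the escape theorem of~\citet{gordon1988} gives
\[
\norm{Av}\ge\big(1-\sqrt{\psi(\epsilon_1)/\delta}-o(1)\big)\norm v\qquad\text{whenever }N_S(v)\le0.
\]
For general $v$, apply this to $v'=v-N_S(v)_+\,\xi_S/\#S$. We have $N_S(v')\le0$ and $\norm{v-v'}=N_S(v)_+/\sqrt{\#S}$. This proves~\eqref{eqn: nsp} for $S$, and hence for $S(T)$.

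(ii) The least singular value of $A$ is bounded below.

(iii) Each fixed $v$ satisfies $\norm{Av}\ge\norm v/(2\sqrt K)$, except with exponentially small probability. By~\eqref{eqn: net} and $\norm A\le C$, there is $\theta>0$ such that $\norm v\le C\norm{Av}$ whenever $\norm v_1\le\theta\norm v$. Hence $\norm v\le C\norm{Av}+\norm v_1/\theta$ for all $v$. Now use $\norm v_1\le N_S(v)+2\sqrt{\#S}\,\norm v$ and take $\epsilon_0<\theta^2/16$.
\end{proof}

Cases (ii) and (iii) impose no irrepresentable condition on $\Sigma$. Case (i) is sharp in the following sense.

\begin{proposition}
\label{prop: converse}
Let $\Sigma=I$ and $m(T)>\eDT(\delta)$, with any prior and any noise level. There is $c>0$ such that, with probability tending to one,
\[
\#\{i\in S(T):\sgn x_i(t)\ne\xi_i\}\ge c\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
Necessarily $\delta<1$. Fix $\epsilon_1\in(\eDT(\delta),m(T))$ and condition on $x^\star$. Consider $S\subset S(T)$ with $\#S\ge\epsilon_1$. If $\sgn x_S(t)=\xi_S$ for some $t$, then $\rho(t)$ is a nonzero vector in both the range of $A^T$ and the polar of $\{N_S\le0\}$. The range is a uniformly random subspace of dimension $n$, and the polar has statistical dimension at most $d(1-\psi(\epsilon_1))+O(1)$.

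By~\citet[Theorem I]{amelunxen2014}, if these two dimensions sum to at most $d-\Delta$, then a nontrivial intersection has probability at most $4e^{-\Delta^2/(8d)}$. Here $\Delta=(\psi(\epsilon_1)-\delta-o(1))d$, so this probability is at most $e^{-c'd}$ with $c'>0$. For small $c$, the subsets that omit fewer than $cd$ elements of $S(T)$ number at most $e^{c'd/2}$. With probability tending to one, they all have $\#S\ge\epsilon_1$. A union bound finishes the proof.
\end{proof}

\subsection{Comparison with the Lasso}

In the next two corollaries, the Lasso is subject to~\eqref{eqn: sbc}, with a curve $q^\star$ that does not depend on the prior chosen. We write $\TPP(t)$ and $\FDP(t)$ for the proportions of the ISS estimate $x(t)$.

\begin{corollary}
\label{coro: tradeoff}
Let $\Sigma=I$, $\sigma\ge0$, $\epsilon\in(0,1)$ and $0<\eta<u<\min\{1,\eDT(\delta)/\epsilon\}$. Let $x_1^\star$ be nonzero with probability $\epsilon$, with $\log|x_1^\star|$ then uniform on $[0,\log M]$, and put $T=M^{u-1}$. For every sufficiently large $M$, with probability tending to one,
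\[
\TPP(T)\ge u-\eta,\qquad\FDP(t)\le\eta\quad\text{for all }t\le T\text{ with }\TPP(t)\ge\eta.
\]
\end{corollary}

\begin{proof}
We have $m(T)=u\epsilon<\eDT(\delta)$, so Lemma~\ref{lem: nsp}(i) applies with a constant independent of $M$. Each interval $[a,2a]$ has probability at most $\epsilon/\log_2M$, and $\sigma T\to0$ as $M\to\infty$. For large $M$, Theorem~\ref{thm: main} with $T_0=0$ gives $\Err(x(t),t)\le\epsilon\eta^2/2$ for all $t\le T$. This error counts every false discovery and every missed element of $S(t)$. Both claims follow, since $\#\{i:x_i^\star\ne0\}\to\epsilon$ and $\#S(T)\to u\epsilon$.
\end{proof}

\begin{corollary}
\label{coro: dense}
Let $\Sigma=I$, $\sigma=0$ and $0<\eta<\epsilon<\eDT(\delta)$. Let $\Pi_0$ be any prior with finite second moment that is nonzero with probability $\epsilon$. There are a prior $\Pi$ with the same sparsity, within total variation distance $\eta$ of $\Pi_0$, and a time $T$ such that $\TPP(T)\ge1-\eta$ and $\FDP(T)\le\eta$ with probability tending to one.
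\end{corollary}

\begin{proof}
Remove mass $\eta$ from the weakest nonzero effects of $\Pi_0$, and choose $a>0$ such that the remaining nonzero effects exceed $2a$ in size. Spread the removed mass log-uniformly over $[a/M,a]$. Put $T_0=1/a$ and $T=M/a$, so that $m(T_0)=\epsilon-\eta$ and $m(T)=\epsilon$. For large $M$, Theorem~\ref{thm: main} and Lemma~\ref{lem: nsp}(i) give $\Err(x(T),T)\le\epsilon\eta/4$. Since $S(T)$ is the whole support of $x^\star$, both claims follow.
\end{proof}

\section{Variable selection of the linearized Bregman iteration}
\label{sec: lbi}

The guarantee survives discretization, with a number of shrinkage steps that does not grow with the dimension.

\begin{theorem}
\label{thm: lbi}
The constant $h$ in Theorem~\ref{thm: main} can be chosen so that the following also holds under its assumptions. If $\kappa$ is large enough and then $s$ is small enough, independently of $d$, then the iterates of~\eqref{eqn: lbi} satisfy
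\[
\Prob\Big(\text{\eqref{eqn: nsp} holds and }\ \sup_{k:\,ks\in\mathcal I}\Err(x_k,ks)>\eta\Big)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm: main}, with $t=ks$. By Lemma~\ref{lem: discrete}, we can arrange $\norm{q_k-q(t)}\le\sqrt W$. Since $(x_k)_i\ne0$ implies $|(A^Tq_k)_i|>1$, the bound~\eqref{eqn: false} and the bound for $m(t)<\eta$ hold for $x_k$. To obtain~\eqref{eqn: missed}, it remains to show that $\norm{x_k-x^\star}\le C/t$ for $t\in\mathcal I'$. These times are bounded away from zero. So we may assume that $k\ge2$, $\norm{x^\star}^2/\kappa\le1/T$ and $s\kappa\norm A^2\le1$.

The iteration is gradient descent on the convex function
\[
\Phi_\kappa(q)=\max_x\Big\{\inner{q,Ax}-\norm x_1-\frac{\norm x^2}{2\kappa}\Big\}-\inner{b,q},
\]
whose gradient is $\kappa\norm A^2$-Lipschitz. Let $S=S(t)$. We have $\Phi_\kappa(\bar q)=-\inner{b,\bar q}$, and testing the maximum with $x_S^\star$ gives
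\[
\Phi_\kappa(q_k)\ge\Phi_\kappa(\bar q)-\inner{e(t),q_k-\bar q}-\frac{\norm{x^\star}^2}{2\kappa}\ge\Phi_\kappa(\bar q)-\frac Ct.
\]
Let $j=\lceil k/2\rceil$. The standard estimate for gradient descent is $\Phi_\kappa(q_j)\le\Phi_\kappa(\bar q)+\norm{\bar q}^2/(2sj)$. The gradient norms are nonincreasing, and each step lowers $\Phi_\kappa$ by at least $s/2$ times the squared gradient norm. Hence
\[
\frac{(k-j)s}{2}\norm{b-Ax_k}^2\le\Phi_\kappa(q_j)-\Phi_\kappa(q_k)\le\frac Ct.
\]
So $v=x_k-x_S^\star$ satisfies $\norm{Av}\le C/t$. Since $A^Tq_k-x_k/\kappa\in\partial\norm{x_k}_1$, the argument for~\eqref{eqn: pointwise} gives
\[
N_S(v)\le\inner{q_k,Av}-\frac1\kappa\inner{x_k,v}\le\frac Ct+\frac{\norm{x^\star}^2}{4\kappa}\le\frac Ct.
\]
Property~\eqref{eqn: nsp} now yields $\norm v\le C/t$, and so $\norm{x_k-x^\star}\le C/t$.
\end{proof}

\section{Conclusion and discussion}
\label{sec: discussion}

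The bound~\eqref{eqn: sbc} is not forced by the $\ell_1$ subdifferential or by the dual polytope, both of which ISS shares with the Lasso. For Gaussian designs and sufficiently spread effects above the noise level, ISS selects the variables in nearly the order of their true sizes, for as long as the robust null space property holds. For the i.i.d.\ design, this signed recovery extends exactly to the Donoho--Tanner threshold.

Several questions remain open. First, Theorem~\ref{thm: main} is qualitative: the Gaussian tails in Lemma~\ref{lem: static} and the pigeonhole argument make $h$ extremely small. A heuristic comparison of $\rho_i$ with a reflected random walk suggests an error of order $\sqrt h$, which we have not proved. Second, we do not claim that ISS is better than the Lasso for every prior, and its exact $\TPP$--$\FDP$ curve for a given prior is unknown. Third, Proposition~\ref{prop: converse} concerns signed recovery of the strongest effects, so it does not determine the least $\FDP$ that ISS can attain above the threshold. Finally, the estimates of Section~\ref{sec: key-inequality} are deterministic, while Section~\ref{sec: release} relies on Gaussian conditioning. Extending the result to other designs requires a replacement for that step.

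\end{document}
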